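# The Price of Dropping Node Identifiers in Neural Routing: Tight Logarithmic Bounds for Orienteering and Tour Length

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Edge-aware neural solvers usually break symmetry with random node identifiers. The recent GECO architecture replaces them with learned edge aggregation. We study the worst-case cost of this choice on $n$-node metric instances, for networks of unrestricted size. For symmetric orienteering, the best approximation ratio of an identifier-free constructive solver is $\Theta(\log n)$. The best factor within which an identifier-free network can estimate the optimal tour length is also $\Theta(\log n)$, for both symmetric and asymmetric distances. For the asymmetric traveling salesman problem (ATSP), and for vehicle routing with capacities, time windows and an unlimited fleet, one identifier-free sampling procedure has expected ratio $O(\log n)$. For ATSP, a polynomial-time greedy rule has ratio $O(\log^3 n)$. Our solvers keep visited nodes in the input and may read their visit order, and the $O(\log n)$ solvers use exhaustive search. The lower bounds use non-Euclidean metrics and hold whether visited nodes are kept or deleted.

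## 1 INTRODUCTION

A constructive neural solver builds a route by repeatedly scoring the nodes that could come next. When the input is only a distance matrix, nodes have no features of their own. MatNet (Kwon et al., 2021) and GOAL (Drakulic et al., 2025) therefore attach random identifiers to them. GECO (Anonymous, 2027) instead initializes nodes with a *warm-up layer* that aggregates their edges, and reports better generalization to large instances.

The authors of GECO note that this layer cannot separate nodes related by a symmetry. Such nodes are harmless, because they are equally good choices. However, a network of this kind also confuses any two nodes that *color refinement* fails to separate, and these can be very different choices. Existing expressivity results show that this prevents exact computation. They do not measure the resulting loss in route quality, which is complicated by the fact that every decoding step marks a node and breaks more symmetry. We therefore ask: *How well can a constructive solver route without node identifiers?*

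With distinct identifiers and unrestricted size, a network can represent an optimal policy. Any loss that persists at unrestricted size is thus the price of dropping them. We show that, across the four routing tasks of GECO under the triangle inequality, this price is logarithmic in the worst case.

- For the symmetric Orienteering Problem (OP), the best ratio is $\Theta(\log n)$. No depth, width or training matches the classical ratio $2+\varepsilon$ (Chekuri et al., 2012).
- For ATSP, Capacitated Vehicle Routing (CVRP) and CVRP with Time Windows (CVRPTW), the expected ratio under sampling is $O(\log n)$. Fleets are unlimited, and distances may be asymmetric.
- The optimal tour length can be estimated within a factor $\Theta(\log n)$ and no better.

We also give a polynomial-time greedy ATSP policy with ratio $O(\log^3 n)$. All our policies keep visited nodes in the input, and all but this last one read the visit order. The upper bounds concern what networks can represent, and make no claim about training.

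## 2 Related Work

**Expressivity without Identifiers.** Message passing is bounded by color refinement (Xu et al., 2019; Morris et al., 2019), and random identifiers remove this bound (Abboud et al., 2021). Chen et al. (2023) exhibit integer programs that message passing cannot distinguish. The closest work is Wittig et al. (2026), who show that message passing cannot determine the minimum spanning tree cost, even with one marked node. These are results about exact distinguishability. Color refinement does identify point sets in the Euclidean plane (Delle Rose et al., 2023), so our question concerns the general matrices for which edge-aware solvers are designed.

**Approximation Guarantees.** Sato et al. (2019) determine ratios of local networks for covering problems on bounded-degree graphs. Eliáš et al. (2026) bound tour cost in terms of the error of a given heatmap. We know of no earlier worst-case analysis of identifier-free networks for the problems above. The evident identifier-free baseline is nearest neighbor. Its ratio is $\Theta(\log n)$ for symmetric TSP (Rosenkrantz et al., 1977) and $\Omega(n)$ for ATSP (Frieze et al., 1982).

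## 3 Methodology

Sec. 3.1 characterizes what identifier-free solvers can represent. Sec. 3.2 gives the construction behind the lower bounds, and Sec. 3.3 outlines the upper bounds.

### 3.1 Identifier-Free Solvers

**Instances.** An instance has $n\ge4$ nodes, one of which is the depot $o$. The others are customers. Distances satisfy $d(u,u)=0$, $d(u,v)>0$ for $u\ne v$, and the triangle inequality. Node features hold the depot flag and the task data, with global parameters copied to every node.

ATSP asks for a shortest tour through all nodes. CVRP and CVRPTW ask for depot-to-depot routes of minimum total length that serve every customer. Any number of vehicles may be used, and each customer can be served alone. Travel time equals distance, demands and service times are nonnegative, and waiting is allowed. OP has symmetric distances and nonnegative customer prizes. It asks for one tour from $o$, of length at most $B$, with maximum prize. We write $\mathrm{OPT}$ for the optimal value.

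A *state* adds two node features: a flag for the current node, and the step at which each customer was visited (zero if unvisited).

**Colors.** Let $\chi_0(u)$ be the features of $u$, and let

$$\chi_{t+1}(u)=\Big(\chi_t(u),\ \{\!\{(d(u,v),\,d(v,u),\,\chi_t(v)):v\in V\}\!\}\Big),$$

where double braces denote a multiset. The *color* $\chi(u)$ is the sequence of all $\chi_t(u)$. Two instances are *equivalent* if their initial states have the same multiset of colors. Refinement stabilizes on finite inputs, which gives the following property.

> **(R)** If $u$ and $u'$ have the same color, possibly in different instances, they have the same multiset of triples (outgoing distance, incoming distance, color of the other node).

The color of a node therefore determines the multiset of all colors. It also determines the node's distances to and from the $i$-th visited customer, and its colors in earlier states.

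A *color policy* gives each node a score in $\mathbb R\cup\{-\infty\}$ that depends only on its current color. It is decoded greedily or by softmax sampling over feasible actions.

We take GECO's edge feature to be $(d(u,v),d(v,u))$. Its output adapter may read the node embeddings and a candidate's edges to the current node and the depot.

**Proposition 3.1** (GECO represents color policies). *(a) Every GECO network defines a color policy, whether visited nodes are kept or deleted. (b) On any finite family of normalized $n$-node states with visited nodes kept, every real function of the color is the score of some GECO network with ReLU feed-forward layers.*

The proof is in Appendix A. Normalization only changes units, so our policies can be run on normalized instances. Large negative scores approximate $-\infty$ arbitrarily well.

### 3.2 Two Metrics with the Same Colors

Let $m\ge 8$ be a power of two. Let $C_m$ be the metric of a cycle with $m$ unit edges. Let $X_m$ be the set $\{0,\dots,m-1\}$ with

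$$d(x,y)=\lceil (x\oplus y)/2\rceil,$$

where $\oplus$ is bitwise exclusive or. This is a metric because $x\oplus z\le(x\oplus y)+(y\oplus z)$. It is a discrete version of a space studied by Bate (2023) in geometric measure theory.

In both spaces, each point has two others at each distance $1,\dots,m/2-1$, and one at distance $m/2$. Colors cannot tell them apart. Yet touring $C_m$ costs $m$, while touring $X_m$ costs $\Omega(m\log m)$.

### 3.3 Routing from Colors Alone

**Sweeping color classes.** For OP, the solver plans in the best instance equivalent to its input. It arranges the colors of the planned route in a tree, ordered by the fraction of each class that the route uses. It then sweeps the actual instance along this tree (Appendix C).

**Insertion between visited nodes.** Visited nodes are individually recognizable, so the cost of inserting one new customer between two of them is known exactly. Repeated random insertion finishes in $O(\log n)$ rounds, each of cost $O(\mathrm{OPT})$ (Appendix D).

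**Spread-out attention.** Let $\mathcal K$ consist of $n$ and the powers of two below $n$. Define

$$\Lambda_k=\min\Big\{\sum_{u,v}d(u,v)P(u,v):\ P\text{ doubly stochastic},\ P(u,v)\le \tfrac1k\Big\},\qquad \Lambda=\sum_{k\in\mathcal K}\frac{\Lambda_k}{k}. \tag{1}$$

The bound on the entries forces flow out of every set of at most $k/2$ nodes. This enforces connectivity without having to identify those sets (Appendix E).

## 4 Theoretical Results

### 4.1 Main Results

Table 1: Worst-case ratios without identifiers on metric instances.

| Task | Upper bound | Lower bound | Upper bound uses |
|---|---|---|---|
| Symmetric OP | $O(\log n)$ | $\Omega(\log n)$ | greedy decoding, visit order |
| Estimating tour length | $O(\log n)$ | $\Omega(\log n)$ | polynomial time |
| ATSP, CVRP, CVRPTW | $O(\log n)$ | – | sampling, visit order |
| ATSP | $O(\log^3 n)$ | – | greedy decoding, polynomial time |
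| Symmetric TSP | $2$ | – | greedy decoding, visit order |

**Theorem 4.1** (Orienteering). *Consider OP on symmetric metrics.*

*(a) Some color policy collects at least $\mathrm{OPT}/(200(2+\ln n))$ on every instance, under greedy decoding with arbitrary tie-breaking.*

*(b) For infinitely many $n$, there is a unit-prize instance on which every color policy collects $O(\mathrm{OPT}/\log n)$ in expectation. This holds for sampling and for greedy decoding with uniformly random ties, even if the best of $n^{1/4}$ rollouts is kept.*

**Theorem 4.2** (Generic routing). *For each of metric ATSP, CVRP and CVRPTW as defined in Sec. 3.1, some color policy with sampling has expected cost at most $24\lceil\log_2(4n^2)\rceil\,\mathrm{OPT}$ on every instance.*

**Theorem 4.3** (Tour length). *(a) Equivalent metric ATSP instances have the same $\Lambda$, and*

$$\mathrm{OPT}/176\le\Lambda\le(\log_2n+2)\,\mathrm{OPT}.$$

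*(b) For infinitely many $n$, there are equivalent symmetric instances whose optimal tour lengths differ by a factor $\Omega(\log n)$.*

### 4.2 Construction versus Evaluation

Theorem 4.3(b) limits every identifier-free estimate computed from the initial state. Step-wise re-encoding can bypass it.

**Proposition 4.4** (Symmetric TSP). *On symmetric metrics, some color policy with greedy decoding and arbitrary tie-breaking builds a tour of length at most $2\,\mathrm{OPT}$.*

Such a solver builds a constant-factor tour, although it cannot predict that tour's length within a factor $o(\log n)$. The proof is in Appendix F. In OP, by contrast, the first move can commit the budget before any symmetry has been broken.

### 4.3 Efficiency Analysis

The policies of Theorems 4.1(a) and 4.2 use exhaustive search. For ATSP, a polylogarithmic ratio needs only a correction to nearest neighbor.

**Theorem 4.5** (Greedy rule). *From a metric ATSP instance one can compute in polynomial time a number $T>0$ and a nonnegative matrix $G$ with the following property. Let $c$ be the current node and $U$ the unvisited customers. The rule*

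$$\text{move to a node } j\in U \text{ that minimizes }\quad d(c,j)-T\ln\sum_{u\in U}G(j,u) \tag{2}$$

*is a color policy, and under arbitrary tie-breaking its tour costs $O(\log^3n)\,\mathrm{OPT}$.*

Each move updates the sums in (2) by subtracting one column of $G$. After preprocessing, the whole rollout takes $O(n^2)$ operations.

## 5 Conclusion

On metric instances, dropping node identifiers costs at most a logarithmic factor on the four routing tasks of GECO. That factor is unavoidable for orienteering and for estimating tour length.

Our upper bounds need visited nodes to remain in the input, whereas GECO is described as re-encoding only the remaining subproblem. We do not know whether they hold in that setting. We also leave open whether ATSP admits an identifier-free constant ratio, and we do not treat scheduling.

# Appendix

## A Expressivity of GECO

A GECO layer adds projected edge features to its dot-product scores and applies a residual mixer across heads. It subtracts $\alpha_1\in(0,1)$ times the maximum over queries, multiplies by $\alpha_2$ times the logarithm of the number of keys, and takes a softmax. The warm-up layer also adds projected edge features to the values. Attention and feed-forward outputs pass through RMSNorm before being added to the embedding.

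*Proof of Proposition 3.1.* (a) Every operation either acts on one node $u$, or aggregates over $v$ a function of the two embeddings and of $(d(u,v),d(v,u))$. This includes the softmax, the maximum over queries and the warm-up sum. By (R) and induction, embeddings depend only on colors.

Normalization factors, the number of keys, and the remaining budget, load or time depend only on the multiset of colors. Deleting visited nodes restricts each aggregation to a union of color classes. The argument applies equally to MatNet and GOAL attention without identifiers.

(b) Set the mixers to zero and $\alpha_2=1$. Let every branch write to fresh coordinates and include one constant coordinate, so that RMSNorm loses no information. A ReLU layer can interpolate any function on a finite set. It can therefore write a one-hot code of anything that the embedding determines on our family.

In the warm-up layer, give the depot key a very large score, and use the two distances as edge values in two heads. On a finite family, the embedding of $u$ then determines $d(u,o)$ and $d(o,u)$.

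Suppose embeddings contain a one-hot code of $\chi_t$. Use the score $-(a\,d(u,v)+b\,d(v,u))/\log n$ with $a,b>0$. Its maximum over queries is zero. As values, use the one-hot code and the depot flag. The unnormalized weight of the depot is known, so the output determines

$$\sum_{v:\chi_t(v)=\psi}e^{-a\,d(u,v)-b\,d(v,u)}\qquad\text{for every }\psi .$$

Distinct multisets of distance pairs give distinct analytic functions of $(a,b)$. A generic $(a,b)$ therefore separates the finitely many multisets that occur, and the new embedding determines $\chi_{t+1}$. After finitely many layers refinement is stable on the family, and a linear readout gives the required scores. □

## B Lower Bounds

**Lemma B.1** (Paths in $X_m$). *A path through $k$ distinct points of $X_m$ has length at least $k(\log_2k-2)/4$.*

*Proof.* If the highest bit in which $x$ and $y$ differ is bit $t$, then $d(x,y)\ge2^{t-1}\ge\sum_{i=0}^t2^{i-2}$. We have $t\ge i$ exactly when $x$ and $y$ lie in different aligned blocks of $2^i$ integers. The path meets at least $k/2^i$ such blocks. Its length is therefore at least

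$$\sum_{i=0}^{\lfloor\log_2k\rfloor}2^{i-2}\Big(\frac k{2^i}-1\Big)\ge\frac{k\log_2k-2k}{4}.\qquad\square$$

*Proof of Theorem 4.3(b).* To each of $C_m$ and $X_m$, add a depot at distance $m$ from every point. The two instances are equivalent. The first has a tour of length at most $3m$. Every tour of the second has length at least $m(\log_2m-2)/4$. □

*Proof of Theorem 4.1(b).* Take one copy of $C_m$ and $m-1$ copies of $X_m$. Place different copies at distance $2m$, and the depot at distance $m$ from every customer. Thus $n=m^2+1$. Use unit prizes and the budget $B=3m+\frac12$.

Touring the cycle collects $m$. A tour that meets two copies has length at least $4m$, so the first move fixes the copy. A tour that collects $k$ points in a copy of $X_m$ satisfies $k(\log_2k-2)\le4m$, so $k=O(m/\log m)$.

Initially all customers have the same color. A rollout therefore enters the cycle with probability at most $1/m$. The best of $n^{1/4}$ rollouts has expected prize at most $n^{1/4}+O(m/\log m)=O(m/\log m)$. □

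**The role of ties.** If greedy ties are broken by node index, number the nodes so that the first move enters a copy of $X_m$. For sampling from a fixed network with continuous scores, exact ties are unnecessary. Add a different amount from $[\delta,2\delta]$ to the distance of each unordered pair. The result is a metric. For small $\delta$ the feasible tours are unchanged, and the cycle is entered with probability at most $2/m$.

## C Upper Bound for Orienteering

In this section, colors are those of the initial state, and $h=2+\ln n$. The input is $I$, and $I^*$ is an equivalent instance. The packing step in the next proof follows the nearest-neighbor analysis of Rosenkrantz et al. (1977).

**Lemma C.1** (Sweep). *Let $Q$ be a path through distinct customers of $I^*$, with length at most $\ell$ and prize $R$. Suppose that all nodes of $I$ whose colors occur on $Q$ are unvisited. Then $Q$ has a* root color *with the following property. From any node of $I$ with that color, the procedure below collects at least $R/2$ on a closed walk of length at most $8h\ell$. It visits only colors that occur on $Q$.*

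*Proof.* The cases $\ell=0$ and $R=0$ are trivial. Put $A=h\ell$.

**Step 1: A tree of colors.** For a color $\chi$ on $Q$, let $m_\chi$ be its number of occurrences on $Q$, $n_\chi$ its class size, and $p_\chi$ its prize. Order the colors by nonincreasing $z_\chi=m_\chi/n_\chi$. The first is the root color, denoted $1$, and we set $\rho_1=\ell$.

For each other $\chi$, let $\rho_\chi\le\ell$ be the distance from a node of color $\chi$ to the nearest node of an earlier color. Choose an earlier color attaining this distance as the *parent* of $\chi$.

Let $s_\chi(r)$ count the nodes of color $\chi$ within distance $r$ of a given node of color $\chi$, including that node. Put

$$\gamma_\chi=\int_0^{\rho_\chi}\frac{dr}{s_\chi(r)}.$$

By (R), these quantities are well defined and agree in $I$ and $I^*$.

For $0<r<\ell$, cut $Q$ into at most $\min(n,\ell/r+1)$ nonempty pieces of length at most $r$. Two colors with $\rho>r$ cannot share a piece, since the later one would then have $\rho\le r$. A color $\chi$ occupies at least $\max(1,m_\chi/s_\chi(r))$ pieces. Summing over the colors with $\rho_\chi>r$ and integrating over $r$ gives

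$$\sum_\chi\rho_\chi\le A,\qquad\sum_\chi m_\chi\gamma_\chi\le A. \tag{3}$$

**Step 2: Pruning.** Put $\tau=R/(2A)$ and $w_\chi=n_\chi(p_\chi-\tau\gamma_\chi)$. For a set of colors, $w$ denotes the sum. By (3),

$$\int_0^{z_1}w(\{\chi:z_\chi\ge\theta\})\,d\theta=\sum_\chi z_\chi w_\chi\ge R/2 .$$

Each set in the integral contains the root and is closed under taking parents. Let $\mathcal T$ maximize $w$ among all sets with these two properties. Then

$$w(\mathcal T)\ge R/(2z_1).$$

For a non-root $\chi\in\mathcal T$, let $\mathcal T_\chi$ consist of $\chi$ and its descendants in $\mathcal T$. Maximality gives $w(\mathcal T_\chi)\ge0$.

**Step 3: The procedure.** For an unvisited node $u$ of color $\chi\in\mathcal T$, define $\mathrm{Sweep}(u)$ as follows.

1. Visit $u$.
2. For each child $\psi$ of $\chi$ in $\mathcal T$: while some unvisited $v$ of color $\psi$ has $d(u,v)\le\rho_\psi$, call $\mathrm{Sweep}(v)$.
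3. Declare $u$ *finished*. If a nearest unvisited node $v$ of color $\chi$ exists and has $d(u,v)\le\rho_\chi$, replace $u$ by $v$ and go to line 1. Otherwise return.

Run this from the given root-colored node. Stop as soon as the collected prize reaches $R/2$.

Join each selected node $v$ to the node $u$ from which it was selected. The result is a tree, which is visited in preorder. The closed walk therefore costs at most twice the weight of this tree.

At any moment, each color has at most one node that is visited but unfinished. Let $N_\chi$ be the number of finished nodes of color $\chi$.

**Step 4: Cost.** Fix $\chi$ and $r<\rho_\chi$. Call a finished node of color $\chi$ *exposed* if, when it finished, no unvisited node of its color was within distance $r$.

Exposed nodes are pairwise more than $r$ apart. Their balls of radius $r/2$ within the color class are disjoint and contain only finished nodes. So there are at most $N_\chi/s_\chi(r/2)$ exposed nodes.

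Consider the tree edges of length greater than $r$ that lead to color $\chi$. An edge created in line 3 starts at an exposed node. An edge created in line 2 starts a call. All but possibly the latest such call have returned, and a returned call ends at an exposed node. These exposed nodes are distinct, so there are at most $1+N_\chi/s_\chi(r/2)$ such edges.

No edge leading to color $\chi$ is longer than $\rho_\chi$. Integrating over $r$ and using (3),

$$\text{tree weight}\le A+2\sum_{\chi\in\mathcal T} N_\chi\gamma_\chi. \tag{4}$$

**Step 5: Prize.** Let $\phi_\chi=N_\chi/n_\chi$. For a child $\psi$ of $\chi$, the pairs at distance at most $\rho_\psi$ form a bipartite graph between the two classes. By (R), it is biregular with positive degrees. Every neighbor of a finished node of color $\chi$ is finished, so counting edges gives $\phi_\psi\ge\phi_\chi$. Hence

$$\sum_{\chi\in\mathcal T}\phi_\chi w_\chi=\phi_1w(\mathcal T)+\sum_{\chi\in\mathcal T\setminus\{1\}}(\phi_\chi-\phi_{\mathrm{parent}(\chi)})\,w(\mathcal T_\chi)\ge\phi_1w(\mathcal T).$$

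By the definition of $w$, at every moment

$$\text{prize}\ge\tau\sum_{\chi\in\mathcal T} N_\chi\gamma_\chi+\frac{\phi_1}{z_1}\cdot\frac R2. \tag{5}$$

If the root call were to return, then $N_1\ge s_1(\ell)\ge m_1$, so $\phi_1\ge z_1$. By (5), the prize therefore does reach $R/2$.

Just before the last visit the prize is below $R/2$, so (5) gives $\sum N_\chi\gamma_\chi<A$. By (4), the tree then weighs less than $3A$. The last edge adds at most $\ell\le A$. The closed walk costs at most $8A$. □

It remains to respect the budget exactly. We use the regret decomposition of Blum et al. (2007) and Friggstad & Swamy (2014), and include its proof.

*Proof of Theorem 4.1(a).* Let $I^*$ have the largest optimum among the instances equivalent to $I$. We may assume that this optimum is positive. Fix an optimal tour of $I^*$.

Call $a(v)=d(o,v)$ the *depth* of $v$. Let $D$ be the largest depth on the tour, and put $E=B-2D$. The *regret* of a move from $u$ to $v$ is $d(u,v)+a(u)-a(v)$. Regret is nonnegative and satisfies the triangle inequality.

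Split the tour at a node of depth $D$ into two paths from $o$. Each has length at most $B-D$, and hence regret at most $E$. One of them has prize at least $\mathrm{OPT}/2$. We work with its sequence of customers.

**Segments.** Cut this sequence wherever all earlier depths are smaller than all later depths. The resulting segments have disjoint ranges of depth, and hence disjoint sets of colors. Let segment $i$ have length $\ell_i$ and prize $R_i$. Let $\Delta_i$ be its last depth minus its first.

If $\Delta_i>0$, almost every level between these two depths is crossed by the segment an odd number of times. It is not crossed exactly once, because we would have cut at that crossing. So $\ell_i\ge3\Delta_i$, which also holds when $\Delta_i\le0$. The segment's regret $\ell_i-\Delta_i$ is thus at least $2\ell_i/3$, and

$$\sum_i\ell_i\le3E/2 .$$

**Pieces.** Split segment $i$ into at most $24h+1\le25h$ pieces of length at most $\ell_i/(24h)$. Apply Lemma C.1 to the piece with the largest prize. Its sweep collects at least $R_i/(50h)$ at cost at most $\ell_i/3$. Let $q_i$ be a node of this piece with the root color.

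The path $q_1,q_2,\dots$ has regret at most $E$. Take its longest prefix with regret at most $E/2$. The remaining nodes also form a path with regret at most $E/2$. The sweeps of one of these two blocks collect at least $\mathrm{OPT}/(200h)$ in total. Keep that block.

**The tour in $I$.** For the first index $i$ of the block, choose any $u_i$ with the color of $q_i$, and sweep from it. By (R), some $u_{i+1}$ has the color of $q_{i+1}$ and satisfies $d(u_i,u_{i+1})=d(q_i,q_{i+1})$. All nodes with the colors of its segment are still unvisited. Sweep from $u_{i+1}$, continue through the block, and return to $o$.

The tour through the nodes $u_i$ alone has length at most $2D+E/2$. The sweeps add at most $\sum_i\ell_i/3\le E/2$. After shortcutting repeated visits, the length is at most $B$.

Finally, fix $I^*$ and all choices made in it once for each equivalence class. The call stack can be rebuilt from the visit order. Each set of permitted next nodes is specified by initial colors and distances to visited nodes. Scoring permitted nodes $0$ and all others $-\infty$ is therefore a color policy. □

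## D Upper Bound for ATSP, CVRP and CVRPTW

We use two properties of these problems. First, the cost and feasibility of a route depend only on its sequence of node features and consecutive distances. Second, deleting customers preserves feasibility and does not increase cost. For ATSP we allow several routes and concatenate them by skipping intermediate depot visits, which does not change the optimum.

**Plans.** At the start of a round, let $M$ consist of the depot and the visited customers, and let $U$ be the other customers. The *profile* of $v\in U$ lists its features and its distances to and from each node of $M$.

A *plan with budget $T$* consists of:

- routes through distinct visited customers and *placeholders*, with no two placeholders consecutive;
- a partition of $U$ into nonempty groups $U_g$, one for each placeholder $g$.

We require that replacing each placeholder by any member of its group gives feasible routes of total cost at most $T$.

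**One round.** If no plan exists, do nothing. Otherwise choose a plan minimizing $\sum_g|U_g|^2$. Only the profile counts of its groups matter. We make this choice a fixed function of the data on $M$, listed in visit order, and of the multiset of profiles.

Execute the plan four times, independently. In an execution, follow the routes in order. At placeholder $g$, take the profile of a uniform member of $U_g$, and then draw a uniform node of $U$ with that profile. Skip every customer who has already been visited.

Placeholders are adjacent only to nodes of $M$. By the two properties above, the resulting routes are feasible and the round costs at most $4T$.

For the analysis, fix an optimal solution. A *gap* is a maximal run of consecutive unvisited customers on one of its routes. Let $\Phi$ be the sum of the squared gap sizes.

**Lemma D.1** (Gaps shrink). *If $T\ge\mathrm{OPT}$, the value $\Phi'$ after a round satisfies $\mathbb E\,\Phi'\le\Phi/2$.*

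*Proof.* Replacing each gap by a placeholder gives a plan. The chosen plan thus has $\sum_g|U_g|^2\le\Phi$.

Let $\mu_v$ be the expected number of times $v$ is drawn in one execution. It is the average of $1/|U_{g(u)}|$ over the nodes $u$ with the profile of $v$, where $g(u)$ is the group of $u$. By convexity,

$$\sum_{v\in U}\frac1{\mu_v}\le\sum_{u\in U}|U_{g(u)}|=\sum_g|U_g|^2\le\Phi. \tag{6}$$

The draws are independent. A set $S\subseteq U$ therefore stays entirely unvisited with probability at most $e^{-4\mu(S)}$.

Now $\Phi'$ counts the ordered pairs $(u,v)$ in a common gap for which the whole run $[u,v]$ between them, endpoints included, stays unvisited. Fix a gap. Represent its nodes, in order, by consecutive real intervals of lengths $\mu_v$. Let $\varphi=1/\mu_v$ on the interval of $v$, and $\varphi=0$ elsewhere. Points in the intervals of $u$ and $v$ are at most $\mu([u,v])$ apart, so

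$$\sum_{u,v}e^{-4\mu([u,v])}\le\iint\varphi(x)\varphi(y)e^{-4|x-y|}\,dx\,dy\le\frac12\int\varphi^2=\frac12\sum_v\frac1{\mu_v}.$$

The second inequality uses $2\varphi(x)\varphi(y)\le\varphi(x)^2+\varphi(y)^2$ and $\int e^{-4|t|}dt=\frac12$. Sum over the gaps and apply (6). □

*Proof of Theorem 4.2.* Start with $T=\max_v(d(o,v)+d(v,o))\le\mathrm{OPT}$. Run epochs of $r=\lceil\log_2(4n^2)\rceil$ rounds, doubling $T$ after each epoch, until all customers are served.

The potential $\Phi$ is an integer of size at most $n^2$. By Lemma D.1 and Markov's inequality, an epoch with $T\ge\mathrm{OPT}$ finishes with conditional probability at least $3/4$. The expected sum of $T$ over all epochs is therefore at most

$$2\,\mathrm{OPT}+2\,\mathrm{OPT}\sum_{i\ge0}2^i4^{-i}=6\,\mathrm{OPT}.$$

The expected cost is at most $24r\,\mathrm{OPT}$.

The procedure keeps private counters. Following Kuhn (1953), replace it by the conditional distribution of its next action given its previous actions. This preserves the distribution of solutions.

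The probability of the previous actions followed by $v$ is a sum of products of drawing probabilities. Each draw involved returns either a previously output customer or $v$. Its probability depends only on data about visited nodes, on the profile of the drawn node, and on profile counts. The current color of $v$ determines all of these, so the conditional distribution is a color policy. □

## E Spread-Out Attention

The *type* of a pair $(u,v)$ is $(\chi(u),\chi(v),d(u,v),d(v,u))$, using initial colors. We average over types, as Grohe et al. (2014) do for linear programs.

We also use one external theorem (Traub & Vygen, 2020): *if a nonnegative circulation sends at least one unit out of every nonempty proper subset of the nodes, then the metric ATSP optimum is at most $22$ times its cost.*

*Proof of Theorem 4.3(a).* Take a matrix that is feasible in (1), and replace each entry by the average over its type. This preserves the cost and the bound $1/k$. By (R), the rows in a color class now have equal sums. Their total is unchanged, so each sum is one. The same holds for columns.

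By (R) again, the same value for each type defines a feasible matrix of equal cost in any equivalent instance. So $\Lambda_k$ depends only on the equivalence class, and it has a minimizer $P_k$ that is constant on types.

For the upper bound, let each node send mass $1/k$ to each of the next $k$ nodes on an optimal tour. By the triangle inequality this costs at most $k\,\mathrm{OPT}$. Since $|\mathcal K|\le\log_2n+2$, the bound follows.

For the lower bound, consider the circulation $x=8\sum_{k\in\mathcal K}P_k/k$, of cost $8\Lambda$. Let $S$ have size $1\le s\le n/2$, and choose $k\in\mathcal K$ with $2s\le k\le4s$. Under $P_k$, each node of $S$ sends at least half of its mass outside $S$. So $x$ sends at least $8(s/2)/(4s)=1$ out of $S$. Conservation gives the same for the complement of $S$. Hence $\mathrm{OPT}\le176\Lambda$. □

To define the greedy rule, let $L$ be the power of two with $\log_2n\le L<2\log_2n$. Set

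$$Z=\sum_{k\in\mathcal K,\,k\ge L}\frac Lk\in[1,3],\qquad P=\sum_{k\in\mathcal K,\,k\ge L}\frac{L}{Zk}P_k,\qquad \beta=1-\frac1n,\qquad T=176L\Lambda .$$

The matrix $P$ is doubly stochastic and has cost at most $L\Lambda$. By Theorem 4.3(a), $\mathrm{OPT}\le T=O(\log^2n)\,\mathrm{OPT}$. In particular, every distance is at most $T$. Define

$$W(u,v)=\beta P(u,v)e^{-d(u,v)/T},\qquad G=\sum_{t\ge0}W^t=(I-W)^{-1}.$$

**Lemma E.1** (Few returns and wide reach). *Every entry of $G$ is at most $8$, and every column of $G$ has sum at least $n/e$.*

*Proof.* We bound the entries of $\sum_t\beta^tP^t$, which dominates $G$. A step of $P$ draws a scale $k$ and then applies $P_k$. Let $K_t$ be the largest of the first $t$ scales. Multiplication by a doubly stochastic matrix, on either side, does not increase the largest entry. So the entries of $P^t$ are at most $\mathbb E[1/K_t]$ for $t\ge1$.

While $K_t=k<n$, the next scale exceeds $k$ with probability at least $L/(6k)$. The times with $K_t=k$ therefore contribute at most $6/L$. There are at most $L$ such scales. The times with $K_t=n$ contribute at most $\sum_t\beta^t/n=1$, and $t=0$ contributes at most $1$. The total is at most $8$.

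For the column of $u$, start a walk at $u$ with transition matrix $P^\top$. Let it take exactly $t$ steps with probability $\beta^t/n$. Let $Y$ be its length, charging $d(v,w)$ for a step from $w$ to $v$. Then

$$\frac1n\sum_vG(v,u)=\mathbb E\,e^{-Y/T}.$$

By the first part, each node is visited at most $8$ times in expectation. Hence $\mathbb EY\le8L\Lambda\le T$, and Jensen's inequality gives the claim. □

*Proof of Theorem 4.5.* Put

$$f_U(v)=\sum_{u\in U}G(v,u),\qquad F_U(c)=\max_{j\in U}e^{-d(c,j)/T}f_U(j).$$

Rule (2) selects a maximizer. Decompose the walks that contribute to $f_U(v)$ at their first visit to $U$. The triangle inequality then gives

$$f_U(v)\le F_U(v)\le\max_{j\in U}f_U(j)\qquad\text{for all }v. \tag{7}$$

By Lemma E.1, the average of $f_U$ over all nodes is at least $|U|/e$. Using (7) and $d\le T$,

$$|U|/e^2\le F_U(c)\le8|U|\qquad\text{for all }c. \tag{8}$$

Let $F_i$ be the value of $F_U(c)$ when $i$ customers remain. Let $j$ be the customer then selected, and $d_i$ the length of that move. For $i\ge2$, Lemma E.1, (7) and (8) give

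$$e^{d_i/T}F_i=f_U(j)\le f_{U\setminus\{j\}}(j)+8\le F_{i-1}+8\le F_{i-1}\Big(1+\frac{8e^2}{i-1}\Big).$$

Taking logarithms and summing,

$$\frac1T\sum_{i=2}^{n-1}d_i\le\ln\frac{F_1}{F_{n-1}}+8e^2(1+\ln n)=O(\log n).$$

The last two moves cost at most $T$ each. The tour therefore costs $O(T\log n)=O(\log^3n)\,\mathrm{OPT}$.

Choose each $P_k$ as a fixed function of the equivalence class, by solving the linear program with one variable for each type. Then $W$ is constant on types. By (R) and induction on $t$, each vector $W^t\mathbf 1_U$ depends only on current colors. Hence (2) is a color policy.

Preprocessing needs color refinement, $O(\log n)$ linear programs and one matrix inversion. Polynomial precision suffices, because a relative error of $1/n$ in each maximization adds only $O(1)$ to the sum above. □

## F Symmetric TSP

*Proof of Proposition 4.4.* We run the classical double-tree heuristic while choosing the tree online. For an unvisited node $v$, let $b(v)$ be the least $r$ such that some path with all edges at most $r$ joins $v$ to a visited node. The depot counts as visited. By (R) and induction on the number of edges, $b(v)$ depends only on the current color of $v$.

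Keep a stack, initially containing $o$, and let $u$ be its top. If some unvisited $v$ has $d(u,v)=b(v)$, visit $v$, push it, and record the edge $uv$. Otherwise pop $u$. The stack can be rebuilt from the visit order, so this is a color policy.

Suppose that the process ends with a proper visited set $S$, and let $uv$ be a shortest edge leaving $S$, with $u\in S$. When $u$ was popped, every path from $v$ to a visited node had to enter $S$. So $b(v)=d(u,v)$ at that time, which contradicts the pop. The recorded edges therefore form a spanning tree.

For $r>0$, let $\kappa(r)$ be the number of components of the graph of pairs at distance at most $r$. A recorded edge longer than $r$ enters a component with no visited node. There are thus at most $\kappa(r)-1$ such edges, and the tree weighs at most

$$\int_0^\infty(\kappa(r)-1)\,dr .$$

This is the weight of a minimum spanning tree, which is at most $\mathrm{OPT}$. The nodes are visited in preorder, so the tour costs at most $2\,\mathrm{OPT}$. □
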